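# Exponential Population Size Bounds for Replace-the-Worst Search along Fixed Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Combined Global & Local Search (CGLS) keeps $p$ points, lets a search climb up to the value of the worst one, and replaces the worst by the outcome. For nonsmooth convex functions its theory only yields nonnegative derivatives along the search directions. This paper asks how large $p$ must be to obtain near optimality when the directions are fixed. It treats a generational form of the method in which every individual is a parent.

The main results concern coordinate sweeps that combine line minimization with uniform sampling below the worst value. Let $n\ge3$, let $f$ be convex and 2-Lipschitz in the $\ell_1$ norm, with $f(0)=1$ and $\min f=0$, and let $\{f\le2\}$ have diameter at most $R$, where $R\ge192$. For an explicit initial distribution concentrated near the origin, reaching the value $1/2$ requires $\log p=\Omega(nR)$ in the worst case, even with infinitely many generations. On the other hand, $\log p=O(nR\log^2(nR))$ suffices. A weaker exponential lower bound holds for every finite set of directions and every offspring rule that, with probability one half, secures a fixed share of the decrease available on a line. For a population drawn uniformly from a cube, the error of the coordinate method can stay above a constant times $p^{-2/(n-1)}/(n^2\log 2p)$.

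**Key words:** Derivative-free, Lower bounds, Nonmonotone, Nonsmooth convex functions, Population size

## 1. Introduction

This paper studies whether a population can carry a direct search past the points where it normally stops. Let $f:\mathbb R^n\to\mathbb R$ be convex and let $D$ be a finite set of search directions. Following García-Palomares, González-Castaño and Burguillo-Rial (2006), we say that $x$ satisfies the zero-order necessary condition if

$$\textbf{ZONC:}\qquad f'(x,d)\ge0\quad\text{for all } d\in D. \tag{1}$$

If $f$ is nonsmooth, such a point may be far from every minimizer. Their CGLS method accepts a point $y$ generated from an individual $x$ when

$$f(y)\le f(x)+\alpha(\varphi-f(x))-\nu(\tau). \tag{2}$$

Here $\varphi$ is the worst value in the population, $\alpha\in[0,1]$, and $\nu(\tau)$ is a margin that vanishes with the step size $\tau$. The accepted point replaces the worst individual.

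Those authors prove (1) at limits of blocked points. They note that minimality is not guaranteed for nonsmooth convex functions, and they report that larger populations were more reliable in their tests. Since (2) lets an individual walk uphill out of a ZONC point, one may hope that a large population closes the gap. We show that it can, and that the price is exponential.

- For any fixed $D$ and a broad class of offspring rules, a population that starts in a small ball stalls with high probability on a valley of slope $\sigma$, unless $\log p$ is at least of order $1/\sigma$ (Corollary 3).
- For a specific coordinate algorithm the lower bound rises to order $n/\sigma$ (Theorem 5).
- If the initial density is log-Lipschitz on a level set, the same algorithm reaches any prescribed accuracy on every Lipschitz convex function once $p$ is large enough (Theorem 6). For a concentrated start, the two bounds on $\log p$ agree up to logarithmic factors (Corollary 7).
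- Spreading the initial population over a cube does not remove the exponential dependence on $n$ (Proposition 8).

Our model departs from the original in three ways. The value $\varphi$ is updated once per generation, every individual is a parent, and the margin $\nu$ and the minimum step $\tau$ are dropped. We also keep $D$ fixed. The original convergence theory covers fixed directions, but the original implementation rotates them, and we make no claim about that implementation.

Section 2 reviews earlier work and proves the general lower bound. Section 3 describes the coordinate algorithm and proves both bounds for it. Section 4 compares two ways of drawing the initial population, and Section 5 gives final remarks.

As to notation, $\|\cdot\|$ is the $\ell_1$ norm, and all distances, diameters and Lipschitz constants refer to it. The $k$-th component of a vector $x$ is $x^k$, and $e_k$ is the $k$-th coordinate vector. Logarithms are natural unless a base is shown. A population is a list, so it may contain repeated points.

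## 2. Local Search

The failure of fixed directions on a nonsmooth ridge is classical; see Kolda et al. (2003). The work closest to ours falls into four groups.

*Richer directions or a relaxed test.* Asymptotically dense directions give Clarke stationarity (Audet and Dennis, 2006). Ding et al. (2026) bound the complexity of nonmonotone direct search on smooth functions.

*Replacing the worst point.* This rule appears in Price (1977) and in nested sampling (Skilling, 2006), where the new point is sampled below the worst value. The uniform coordinate move used below is a step of the Gibbs sampler. That sampler mixes in polynomial time on a convex body from a warm start (Laddha and Vempala, 2020). We select after every sweep, so no mixing is available to us.

*Premature convergence.* Randomized searches can fail because their steps shrink too quickly. See Glasmachers (2020) for ridges, Cauwet and Teytaud (2020) for growing populations near a local minimum, and Huang and Zhang (2026) for probabilistic direct search.

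*Branching with selection.* A fit family fills a population in about $\log p$ generations (Goldberg and Deb, 1991; Bérard and Gouéré, 2010). We borrow that doubling argument, as well as union bounds over lines of descent (compare Witt, 2006).

We know of no earlier upper or lower bound on the population that such a method needs on nonsmooth convex functions.

Table I gives the framework, in which $p\ge2$ and $\|d\|=1$ for all $d\in D$. Every move that satisfies (2) is allowed, whatever $\alpha$ and $\nu$ are. Steps may be zero.

*Table I.* Generation $i$ of the population search

```
φ_i = max { f(x) : x in P_i }
FOR ALL x in P_i
    Build finitely many offspring. Each is the end of a chain
    x = y_0, y_1, ..., y_q  with  y_j = y_{j-1} + η_j d_j,
    d_j in D,  η_j real,  f(y_j) ≤ φ_i
END FOR
P_{i+1} = the p best among parents and offspring (ties arbitrary)
```

The last line amounts to offering the offspring one at a time and removing the worst point each time. We use only the following properties of it:

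$$\varphi_{i+1}\le\varphi_i,\quad\text{and every parent or offspring with value}<\varphi_{i+1}\text{ belongs to }\mathcal P_{i+1}. \tag{3}$$

In this section we assume:

**A1.** $f(x)=|a^Tx|+b(x)$, where $|a^Td|\ge1$ for all $d\in D$, and $b$ is convex and $\sigma$-Lipschitz with $0<\sigma\le1/3$.

**A2.** There is $\theta\in(0,1]$ such that, for every $i$ and $x\in\mathcal P_i$, the following event has probability at least $1/2$ given the history before generation $i$. Some offspring $y$ of $x$ satisfies

$$f(y)\le(1-\theta)\varphi_i+\theta\min_{\eta}f(y'+\eta d) \tag{4}$$

for some point $y'$ of its chain and some $d\in D$. We call such an offspring *good*.

A vector $a$ as in **A1** exists for every finite $D$. Assumption **A2** holds with $\theta=1$ if a chain contains an exact line minimization and does not go uphill afterwards. It holds with $\theta=1/2$ if the last point is uniform on a *chord* $\{y'+\eta d: f(y'+\eta d)\le\varphi_i\}$. Indeed, shrinking the chord by one half toward a line minimizer leaves only points that satisfy (4).

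We call $b(x)$ the *floor* of $x$, and put

$$Z_i=\varphi_i-\min_{x\in\mathcal P_i}b(x)\ \ge 0.$$

LEMMA 1. *Assume **A1**. Fix $\varphi$ and let $z(x)=\varphi-b(x)$. Let $f(x)\le\varphi$ and $d\in D$.*

(a) *If $y=x+\eta d$ and $f(y)\le\varphi$, then $|\eta|\le3z(x)$ and $|z(y)-z(x)|\le3\sigma z(x)$.*

(b) $\min_\eta f(x+\eta d)\le\varphi-(1-\sigma)z(x)$.

*Proof.* We have $|a^Tx|\le z(x)$ and $|a^Ty|\le z(y)\le z(x)+\sigma|\eta|$. Hence $|\eta|\le2z(x)+\sigma|\eta|$, which gives (a). The line meets the hyperplane $a^Tx=0$ within distance $z(x)$ of $x$, and there $f=b\le b(x)+\sigma z(x)$. This gives (b). □

THEOREM 2. *Assume **A1** and **A2**. Let $T=\lceil5\log2p\rceil$ and suppose $96\sigma qT\le\theta$. Let $\Delta$ be the supremum of the distances to $\mathcal P_0$ of all points ever built. Then, for every given $\mathcal P_0$,*

$$\mathbb E\,\Delta\le32\,qTZ_0/\theta .$$

*Proof.* Consider the first block of $T$ generations. Write $Z=Z_0$ and $z(x)=\varphi_0-b(x)$, and choose $x^\circ\in\mathcal P_0$ with $z(x^\circ)=Z$.

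Every point of the block is at most $qT$ moves away from its ancestor in $\mathcal P_0$, and $3\sigma qT\le\theta/32$. By Lemma 1(a), all these points satisfy

$$z\le(1+\theta/16)Z, \tag{5}$$

and those that descend from $x^\circ$ satisfy $z\ge\frac{31}{32}Z$. By (4), Lemma 1(b) and $\sigma\le1/96$, every good offspring in the family of $x^\circ$ has value at most

$$\gamma=\varphi_0-0.9\,\theta Z .$$

We claim that $\varphi_T\le\gamma$ with probability at least $1/4$. Let $A$ be the event that $x^\circ$ has a good offspring in generation 0. Let $N_i$ count the members of its family in $\mathcal P_i$ whose value is at most $\gamma$. For $1\le i\le T$, put $W_i=1/N_i$ on $A\cap\{\varphi_i>\gamma\}$ and $W_i=0$ elsewhere. By (3), $N_i\ge1$ on that event.

Let $\zeta$ be the fraction of these $N_i$ individuals that have a good offspring. If $\varphi_{i+1}>\gamma$, then (3) gives $N_{i+1}\ge(1+\zeta)N_i$. Now $1/(1+\zeta)\le1-\zeta/2$, and $\zeta$ has conditional mean at least $1/2$. Therefore $\mathbb EW_{i+1}\le\frac34\mathbb EW_i$. Since $N_T\le p$,

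$$\Pr(A,\ \varphi_T>\gamma)\le p\,\mathbb EW_T\le p(3/4)^{T-1}\Pr(A)\le\tfrac12\Pr(A).$$

The claim follows from $\Pr(A)\ge1/2$.

By (5), $Z_T\le(1+\theta/16)Z-(\varphi_0-\varphi_T)$. Hence

$$\mathbb EZ_T\le(1+\theta/16-0.9\,\theta/4)Z\le(1-\theta/8)Z .$$

The same argument applies conditionally to every later block, so $\mathbb E\sum_{j\ge0}Z_{jT}\le8Z_0/\theta$. By Lemma 1(a) and (5), all points of block $j$ lie within $4qTZ_{jT}$ of $\mathcal P_{jT}$. Summing over $j$ completes the proof. □

In particular $Z_{jT}\to0$ almost surely. By (5), all limit points then lie on the hyperplane $a^Tx=0$, where ZONC holds. They need not be close to optimal.

COROLLARY 3. *Let $n\ge2$, let $|a^Td|\ge1$ for all $d\in D$, and choose $v$ with $\|v\|=1$ and $a^Tv=0$. Let*

$$f(x)=|a^Tx|+\|\sigma x-v\|,$$

*so that $f(0)=1$ and $\min f=0$. Assume **A2**, let $\mathcal P_0$ lie in the ball $\|x\|\le\rho\le1$, and suppose*

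$$\log2p\le\frac{\theta}{576\,q\,\sigma}.$$

*Then the probability that a point with $f\le1/2$ is ever built is at most $2\|a\|_\infty\,\rho$.*

*Proof.* Since $T\le6\log2p$, Theorem 2 applies and gives $\mathbb E\Delta\le Z_0/(3\sigma)$. A point with $f\le1/2$ has norm at least $1/(2\sigma)$, so its distance to $\mathcal P_0$ is at least $1/(3\sigma)$. Finally $Z_0\le(\|a\|_\infty+2\sigma)\rho\le2\|a\|_\infty\rho$. Apply Markov's inequality. □

## 3. Global Optimization Algorithm

Table II specializes the framework to coordinate directions and $q=n$. Each individual has one offspring from a greedy local search and one from a random search that uses all the room (2) offers when $\alpha=1$. The random draws are independent.

*Table II.* The two offspring of $x$ in generation $i$

```
Local offspring:   y = x
    FOR k = 1 TO n:  move y to a minimizer of f on the line y + η e_k
Global offspring:  y = x
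    FOR k = 1 TO n:  move y to a uniform point of the chord
                     { y + η e_k : f(y + η e_k) ≤ φ_i }
```

For this algorithm Corollary 3 deteriorates with $n$. We now construct a function for which the bound grows with $n$. Let $n\ge3$, $m=\lfloor(n-1)/2\rfloor$ and $0<\sigma\le1/24$. Let $t(x)$ be the sum of all components of $x$ other than $x^2,x^4,\dots,x^{2m}$. Define

$$b(x)=1-\sigma x^n,\qquad g(x)=|t(x)|+\sum_{j=1}^m|x^{2j}|+b(x),$$

$$f(x)=\max\{g(x),\ \sigma\|x\|-2,\ 0\}. \tag{6}$$

The function $f$ is convex and 2-Lipschitz, with $f(0)=1$ and $f((e_n-e_1)/\sigma)=0$. The set $\{f\le2\}$ has diameter at most $8/\sigma$.

We first analyze the algorithm on $g$, whose chords are bounded and whose line minimizers are unique. A local sweep sets $t$ and all the $x^{2j}$ to zero and leaves $x^n$ unchanged. Thus

$$\text{the local offspring of } x \text{ has floor } b(x) \text{ and value } b(x). \tag{7}$$

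Only the last move of a global sweep can lower the floor. The point of the construction is that the even coordinates absorb the room for going uphill before that move is made.

To measure this, consider a global sweep from $x$ to $y$ with reference value $\varphi\ge g(x)$. For $0\le j\le m$, let $c_j\ge0$ be the value of

$$\varphi-b(\cdot)-\sum_{l=1}^m|(\cdot)^{2l}|$$

at the point reached after $2j$ moves. Put $V(x)=\sum_{j=1}^m j|x^{2j}|$.

LEMMA 4. *Let $W>0$ and $W\ge\varphi-b(x)$, and put $\xi=W^{-1}\sum_{j=0}^{m-1}c_j$. Then*

(a) $V(y)-V(x)=W\xi-mc_m$;

(b) $\mathbb E\,(7/6)^{\xi}\le7/3$;

(c) *$c_m\le\varphi-b(x)$, and every point of the last chord has floor at least $b(x)-3\sigma c_m$.*

*Proof.* Write $u_j=|x^{2j}|$. By definition $|y^{2j}|-u_j=c_{j-1}-c_j$, and summation by parts gives (a).

Move $2j-1$ makes $|t|=U_jc_{j-1}$, with $U_j$ uniform on $[0,1]$. Move $2j$ then makes

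$$|y^{2j}|=(1-U_j')\big((1-U_j)c_{j-1}+u_j\big),$$

with $U'_j$ uniform on $[0,1]$. All these variables are independent. Hence

$$c_j\le F_j(c_{j-1}+u_j),\qquad F_j=U_j+U'_j(1-U_j)\in[0,1],\qquad\mathbb EF_j=3/4 .$$

Let $G_{m+1}=0$ and $G_j=F_j(1+G_{j+1})$. Unrolling the recursion gives

$$W\xi\le c_0(1+G_1)+\sum_{j=1}^m u_jG_j .$$

By convexity, $(7/6)^{G_j}\le1-F_j+F_j(7/6)^{1+G_{j+1}}$. Backward induction therefore yields

$$\mathbb E(7/6)^{G_j}\le\tfrac14+\tfrac34\cdot\tfrac76\cdot2=2 .$$

Since $c_0+\sum_ju_j=\varphi-b(x)\le W$, the variable $\xi$ is at most a convex combination of the variables $1+G_j$. Jensen's inequality gives (b).

The first part of (c) is immediate. If $n$ is even, move $2m+1$ leaves the quantity defining $c_m$ unchanged. So in both cases $|t|\le c_m$ before the last move, and a step $\eta$ along the last chord satisfies $|t+\eta|\le c_m+\sigma\eta$. Thus $|\eta|\le3c_m$, which proves (c). □

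THEOREM 5 (Lower bound). *Let $n\ge3$ and $0<\sigma\le1/24$. Run the algorithm of Table II on the function (6), from any population in the ball $\|x\|\le\rho\le1$. If*

$$\log p\le\frac{n}{25000\,\sigma},$$

*then the probability that a point with $f\le1/2$ is ever built is at most $n^2\rho/30$.*

*Proof.* We run the algorithm on $g$ and return to $f$ at the end. Let $T=\lceil\log_2p\rceil+1$. From $T\le3\log_2p$ and $n\le4m$ we obtain

$$T\le\frac m{1440\,\sigma},\qquad 3\sigma\Big(1+\frac{60T}m\Big)\le\frac14. \tag{8}$$

Consider the first block of $T$ generations, with $Z=Z_0$ and $z(x)=\varphi_0-b(x)$. If $Z=0$ nothing moves, so let $Z>0$.

*The worst value reaches the lowest initial floor.* By (7), $\mathcal P_0$ has a local offspring whose value and floor both equal $\varphi_0-Z$. Each such point produces another in every generation. If $\varphi_T>\varphi_0-Z$, none of them is discarded, and $\mathcal P_T$ contains $2^{T-1}\ge p$ of them, a contradiction. Hence

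$$Z_T\le\max_{x\in\mathcal P_T}z(x)-Z. \tag{9}$$

*No line of descent advances far.* A line of descent is specified by a member of $\mathcal P_0$ and $T$ choices among "stay", "local" and "global". There are at most $p3^T\le6^T$ of them. Fix one.

Suppose its choice in generation $i$ is "global", its current point belongs to $\mathcal P_i$, and that point has $z\le2Z$. In that case let $\xi_i$ be the variable of Lemma 4 with $W=2Z$. Otherwise let $\xi_i=0$. Applying Lemma 4(b) conditionally in each generation gives

$$\mathbb E(7/6)^{\xi_0+\dots+\xi_{T-1}}\le(7/3)^T .$$

Let $A$ be the event that $\sum_i\xi_i<30T$ on every line of descent. Since $T\ge2$,

$$\Pr(A^c)\le14^T(6/7)^{30T}\le(2e)^{-T}\le e^{-T}/4. \tag{10}$$

Suppose $A$ occurs, and follow a line of descent as long as $z\le2Z$. Initially $V\le mZ$. The function $V$ is nonnegative, and neither staying nor a local sweep increases it. Summing Lemma 4(a) over the global sweeps made so far, we get

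$$m\sum c_m\le mZ+60TZ .$$

By Lemma 4(c) and (8), the point reached satisfies $z\le Z+3\sigma\sum c_m\le\frac54Z$. By induction this holds throughout the block, and (9) gives $Z_T\le Z/4$.

Whether or not $A$ occurs, Lemma 4(c) gives $z\le(1+3\sigma)^TZ\le e^TZ$. Together with (10), this yields

$$\mathbb EZ_T\le Z/2. \tag{11}$$

*The whole run stays near the origin.* Let $H$ be the largest value of $z$ on the points built and the chords sampled in the block. On $A$ we have $H\le\frac98\cdot\frac54Z\le2Z$, and always $H\le e^TZ$. So $\mathbb EH\le3Z$.

At all these points $|t|\le H$ and $|x^{2j}|\le H$. Every move and every sampled chord therefore has length at most $2H$, and the whole block lies within $2nTH$ of $\mathcal P_0$.

Apply this and (11) conditionally to each block. Let $\Delta$ be the supremum of the distances to $\mathcal P_0$ over all points and sampled chords of the run. Since $Z_0\le2\rho$ and $m\le n/2$,

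$$\mathbb E\Delta\le12\,nTZ_0\le\frac{n^2\rho}{120\,\sigma}.$$

With probability at least $1-n^2\rho/30$, we thus have $\Delta<1/(4\sigma)$. All points and sampled chords then lie in the ball $\|x\|<1/(2\sigma)$, where $f=g>1/2$.

Because $f\ge g$ everywhere, these chords and the line minimizers used are the same for $f$ as for $g$. With the same random draws, the two runs coincide on this event. □

We turn to the upper bound. The obstacle is that the reference values $\varphi_i$ may fall quickly, and we have no control over them. However, the ancestors of any survivor trace a path that respects them. Contracting that path toward a minimizer, a standard device in convex complexity (Nemirovski and Yudin, 1983), gives a path with room to spare. That room can be spent on contracting further.

THEOREM 6 (Upper bound). *Let $f$ be convex and $L$-Lipschitz, with minimum $f_*$. Let $K=\{f\le\bar\varphi\}$ have diameter at most $R$. Draw the initial individuals independently from a density $\pi$ on $K$ whose logarithm is $(1/r)$-Lipschitz on $K$, where $0<r\le R$. For $0<\epsilon\le LR$ and $0<\delta<1$, put*

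$$\Lambda=\frac{LR}\epsilon,\qquad T=\Big\lceil3\Lambda\log\frac{2R}r\Big\rceil,\qquad B=\frac{12\,n\Lambda R}r .$$

*If $p\ge\delta^{-2}B^{4nT}$, then with probability at least $1-\delta$ the population $\mathcal P_T$ of Table II contains a point with $f\le f_*+\epsilon$.*

*Proof.* Note that $T\ge3$ and $B\ge12$. Let $h=r/(4\Lambda)$, and partition $\mathbb R^n$ into cubes of side $h/n$, called cells. Each has diameter $h$, and at most $B^n$ of them meet $K$. Let $N_i(Q)$ be the number of members of $\mathcal P_i$ in the cell $Q$.

The *hybrids* of two points $x,y$ are the points $(y^1,\dots,y^k,x^{k+1},\dots,x^n)$ for $0\le k\le n$. A sweep from $x$ to $y$ visits exactly these points. Call a pair of cells $(Q,Q')$ *open in generation $i$* if every hybrid of every $x\in Q$ and $y\in Q'$ has value at most $\varphi_i$.

Chords have length at most $R$. So if $(Q,Q')$ is open, each individual in $Q$ sends its global offspring into $Q'$ with conditional probability at least $(h/(nR))^n\ge2B^{-n}$, independently of the others.

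*Three likely events.* Put

$$\mu=\tfrac12\,\delta B^{-n}3^{-T},\qquad N_*=\tfrac16\,p\mu B^{-nT},$$

and consider the following events.

- (E1) Fewer than $p3^{-T}$ initial individuals lie in cells with $\pi(Q)\le\mu$.
- (E2) Every cell with $\pi(Q)\ge\mu/e$ has $N_0(Q)\ge p\mu/6$.
- (E3) For every $i<T$ and every open pair $(Q,Q')$ with $N_i(Q)\ge N_*$, at least $B^{-n}N_i(Q)$ offspring land in $Q'$.

By Markov's inequality, (E1) fails with probability at most $\delta/2$. A sum of independent Bernoulli variables with mean at least $M$ falls below $M/2$ with probability at most $e^{-M/8}$. Each condition in (E2) and (E3) therefore fails with probability at most $e^{-u}\le1/u$, where

$$u=\tfrac14B^{-n}N_*=\tfrac1{48}\,p\delta\,3^{-T}B^{-n(T+2)} .$$

There are at most $(T+1)B^{2n}$ such conditions. Since $96(T+1)3^T\le12^{T+1}$ and $2T+5\le4T$, the hypothesis on $p$ makes their total failure probability at most $\delta/2$.

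Assume now that (E1)–(E3) hold. Suppose, for a contradiction, that all values in $\mathcal P_T$ exceed $f_*+\epsilon$. Then $\varphi_i>f_*+\epsilon$ for all $i\le T$.

*A surviving path.* Each initial individual accounts for at most $3^T$ members of $\mathcal P_T$. By (E1), some member of $\mathcal P_T$ has a line of descent $x_0,\dots,x_T$, with $x_i\in\mathcal P_i$, that starts in a cell $Q$ with $\pi(Q)>\mu$. All hybrids of $x_i$ and $x_{i+1}$ have value at most $\varphi_i$.

*The contracted path.* Let $x_*$ be a minimizer and define

$$s_0=\frac r{2R},\qquad s_{i+1}=\min\Big\{1,\ s_i\Big(1+\frac1{2\Lambda}\Big)\Big\},\qquad w_i=(1-s_i)x_i+s_ix_* .$$

Since $\log(1+1/(2\Lambda))\ge1/(3\Lambda)$, we have $s_T=1$ and $w_T=x_*$. Let $Q_i$ be the cell containing $w_i$. Convexity gives $f(w_i)\le\varphi_i-s_i\epsilon$. Also $Lh=s_0\epsilon/2$, so

$$f<\varphi_i\quad\text{throughout } Q_i. \tag{12}$$

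Let $\hat w$ be a hybrid of $w_i,w_{i+1}$, and let $\hat x$ be the corresponding hybrid of $x_i,x_{i+1}$. Then

$$\|\hat w-(1-s_i)\hat x-s_ix_*\|\le(s_{i+1}-s_i)\|x_{i+1}-x_*\|\le\frac{s_i\epsilon}{2L}.$$

Consequently $f(\hat w)\le\varphi_i-s_i\epsilon/2$. The corresponding hybrid of any two points of $Q_i$ and $Q_{i+1}$ lies within $h$ of $\hat w$. Therefore $(Q_i,Q_{i+1})$ is open in generation $i$.

*The population follows the contracted path.* By (12), $Q_0\subset K$. Some point of $Q\cap K$ has density at least $\mu/\mathrm{vol}(Q)$, and every point of $Q_0$ is within $2h+s_0R\le r$ of it. Hence $\pi(Q_0)\ge\mu/e$, and (E2) gives $N_0(Q_0)\ge p\mu/6$.

By (3) and (12), all offspring that land in $Q_{i+1}$ enter $\mathcal P_{i+1}$. Induction with (E3) now gives

$$N_i(Q_i)\ge\tfrac16\,p\mu B^{-ni}\ge N_*>0\qquad(0\le i\le T).$$

Thus $\mathcal P_T$ has a point within $h$ of $x_*$. Its value is at most $f_*+Lh\le f_*+\epsilon$, a contradiction. □

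The proof uses nothing about the local offspring except that it comes from a sweep that stays at or below $\varphi_i$. It remains valid if that offspring is omitted.

## 4. Choice of the Initial Population

We first consider a population concentrated near a starting guess. For $n\ge3$ and $R\ge192$, let $\mathcal C(n,R)$ be the class of convex 2-Lipschitz functions with $f(0)=1$ and $\min f=0$ for which $K=\{f\le2\}$ has diameter at most $R$. Draw the initial individuals independently from the density proportional to $\exp(-n^3R\|x\|)$ on $K$.

COROLLARY 7. *There is an absolute constant $C$ such that the algorithm of Table II, started in this way, has the following properties.*

(a) *If $\log p\le nR/200000$, there is $f\in\mathcal C(n,R)$ for which, with probability at least $0.9$, no individual ever has $f\le1/2$.*

(b) *If $\log p\ge CnR\log^2(nR)$, then for every $f\in\mathcal C(n,R)$, with probability at least $0.9$, some individual attains $f\le1/2$ within $CR\log(nR)$ generations.*

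*Proof.* For (a), take the function (6) with $\sigma=8/R$. Without the restriction to $K$, an initial point satisfies $\mathbb E\exp(n^3R\|x\|/2)=2^n$. It therefore lies outside the ball $\|x\|\le n^{-2}$ with probability at most $2^ne^{-nR/2}$. This ball is contained in $K$, so restricting to $K$ can only lower that probability. All $p$ points thus lie in the ball with probability at least $0.99$. Apply Theorem 5 with $\rho=n^{-2}$.

For (b), apply Theorem 6 with $L=2$, $\epsilon=1/2$, $r=1/(n^3R)$ and $\delta=0.1$. □

The original CGLS draws its population from the whole domain. Then a large population is useful simply as a random sample. Suppose $f$ is 2-Lipschitz and has a minimizer in $[-1,1]^n$. With probability at least $1-e^{-2}$, one of $p$ uniform points of the cube is within $2(2/p)^{1/n}$ of that minimizer in every coordinate. Its error is then at most $4n(2/p)^{1/n}$.

The next result shows that, in the worst case, unlimited searching improves the exponent $1/n$ to at most $2/(n-1)$.

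PROPOSITION 8. *Let $n\ge2$ and $p\ge2$, and draw $\mathcal P_0$ independently and uniformly from $[-1,1]^n$. There is a convex 2-Lipschitz function with minimum $f(0)=0$ such that, with probability at least $3/4$, every individual in every generation of Table II satisfies*

$$f(x)\ge10^{-8}\,\frac{p^{-2/(n-1)}}{n^2\log2p}.$$

*Proof.* Let

$$T=\lceil5\log2p\rceil,\qquad\rho=\tfrac15(16p)^{-1/(n-1)},\qquad\sigma=\frac{\rho}{1024\,n^2T},$$

and take $f(x)=|x^1+\dots+x^n|+\sigma\|x\|_\infty$. Assumptions **A1** and **A2** hold with $q=n$ and $\theta=1$.

A local sweep changes only $x^1$ and makes the sum zero. The $p$ local offspring of generation 0 have values at most $\sigma n$, so $Z_1\le\varphi_1\le\sigma n$. The probability that an initial point or one of these offspring has $\|x\|_\infty\le\rho$ is at most $p\rho^{n-1}\le1/16$.

The sum of the components of an initial point has density at most $1/2$. Hence $\Pr(\varphi_0<1/4)\le4^{-p}\le1/16$. Suppose $\varphi_0\ge1/4$. By Lemma 1, every chord sampled in generation 0 has length at least

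$$2\,\frac{1-\sigma}{1+\sigma}\,(1-3\sigma)^n\Big(\frac14-\sigma\Big)\ge0.4 .$$

Each new component of a global offspring thus falls in $[-\rho,\rho]$ with conditional probability at most $5\rho$. The probability that some global offspring of generation 0 has $\|x\|_\infty\le\rho$ is at most $p(5\rho)^n\le1/16$.

Now apply Theorem 2 from generation 1 onward. It gives $\mathbb E\Delta\le32n^2T\sigma=\rho/32$, so $\Pr(\Delta\ge\rho/2)\le1/16$.

Outside these four events, every individual has $\|x\|_\infty\ge\rho/2$, and so $f\ge\rho^2/(2048n^2T)$. The claim follows from $\rho^2\ge p^{-2/(n-1)}/6400$ and $T\le6\log2p$. □

## 5. Final Remarks

The lower bounds come from a race. A family with a low floor fills the population in about $\log p$ generations, and in doing so it uses up the room for uphill moves. Progress along the valley must restore that room within the same time. On the function (6), this requires $\log p$ of order $n/\sigma$. Theorem 6 shows that, up to logarithmic factors in the exponent, no convex function with the same parameters is harder for this algorithm and this initial distribution.

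Theorem 6 is a sharpness statement, and the populations it prescribes are of no practical use. We have not optimized the constants, and the factor $\log^2(nR)$ between the two parts of Corollary 7 remains open.

The factor $n$ in Theorem 5 is proved only for the two-offspring rule of Table II. For other rules that satisfy **A2**, including purely uniform sampling, we have the weaker Corollary 3. None of the lower bounds covers rules that violate **A2** or directions that adapt to the population.

The CGLS implementation does use such a direction, namely the difference between an individual and the worst one. Its convergence theory makes no use of this choice. For the algorithms studied here, a guarantee of near optimality on nonsmooth convex functions cannot come from a population of moderate size alone.

## References

1. Audet, C. and Dennis, J.E. (2006), Mesh adaptive direct search algorithms for constrained optimization, *SIAM Journal on Optimization* 17, 188–217.
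2. Bérard, J. and Gouéré, J.-B. (2010), Brunet–Derrida behavior of branching-selection particle systems on the line, *Communications in Mathematical Physics* 298, 323–342.
3. Cauwet, M.-L. and Teytaud, O. (2020), Population control meets Doob's martingale theorems: the noise-free multimodal case, arXiv:2005.13970.
4. Ding, A., Tran, T.H. and Vicente, L.N. (2026), Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567.
5. García-Palomares, U.M., González-Castaño, F.J. and Burguillo-Rial, J.C. (2006), A combined global & local search (CGLS) approach to global optimization, *Journal of Global Optimization* 34, 409–426.
6. Glasmachers, T. (2020), Global convergence of the (1+1) evolution strategy to a critical point, *Evolutionary Computation* 28, 27–53.
7. Goldberg, D.E. and Deb, K. (1991), A comparative analysis of selection schemes used in genetic algorithms. In: *Foundations of Genetic Algorithms* 1, Morgan Kaufmann, 69–93.
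8. Huang, C. and Zhang, Z. (2026), Non-convergence analysis of probabilistic direct search, arXiv:2606.01320.
9. Kolda, T.G., Lewis, R.M. and Torczon, V. (2003), Optimization by direct search: new perspectives on some classical and modern methods, *SIAM Review* 45, 385–482.
10. Laddha, A. and Vempala, S. (2020), Convergence of Gibbs sampling: coordinate hit-and-run mixes fast, arXiv:2009.11338.
11. Nemirovski, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.
12. Price, W.L. (1977), A controlled random search procedure for global optimization, *The Computer Journal* 20, 367–370.
13. Skilling, J. (2006), Nested sampling for general Bayesian computation, *Bayesian Analysis* 1, 833–859.
14. Witt, C. (2006), Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions, *Evolutionary Computation* 14, 65–86.
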